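\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{trace}

\title{A Carath\'eodory Theorem for Feasible Singular Values of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of singular values is \emph{feasible} if one tensor realizes it on prescribed matricizations. For the Tucker and tensor train formats, linear inequalities decide whether such a tensor exists. We ask how complicated it has to be.

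We show that all feasible Tucker singular values of an $n_1\times\dots\times n_d$ tensor are attained exactly by a real change of bases applied to a $0/1$ tensor with at most $1+\sum_s(n_s-1)$ ones. For common mode size $n$, tensor rank $d(n-1)+1$ therefore suffices. For each fixed $d\ge3$, this bound is asymptotically optimal as $n\to\infty$. In the tensor train format, each core can be chosen as a $0/1$ forest, up to invertible matrices between the cores.

These results follow from a Carath\'eodory theorem for the moment map of any finite-dimensional unitary representation of a compact connected Lie group. We further show that complex border rank $10n^2$ suffices for Tucker singular values, independently of the order $d$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\K\in\{\R,\C\}$ and $[n]=\{1,\dots,n\}$. The matricization $A^{(s)}$ of a tensor $A\in\K^{n_1\times\dots\times n_d}$ has its rows indexed by mode $s$ and its columns by all other modes. We write $\sv(A^{(s)})$ for its singular values in decreasing order, padded with zeros to length $n_s$.

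\begin{definition}[Feasibility]
Let $\emptyset\ne J\subset[d]$. A family $\sigma=(\sigma^{(s)})_{s\in J}$ is {\normalfont attained} by $A\ne0$ if $\sv(A^{(s)})=\sigma^{(s)}$ for all $s\in J$. It is {\normalfont feasible} if it is attained by some complex tensor.
\end{definition}

The case $J=[d]$ is the Tucker feasibility problem of Hackbusch and Uschmajew \cite{HU}. Kr\"amer \cite{Kr} reduced feasibility in the tensor train (TT) format to the case $d=3$, $J=\{1,3\}$, and solved that case with honeycombs. He also constructed very sparse solutions for the \emph{diagonally feasible} pairs, and observed that not every feasible pair is of this kind.

This suggests the question whether prescribed singular values can always be realized by a simple tensor. The usual measure of simplicity is the (CP) \emph{rank}, the least number of elementary tensors with sum $A$. The \emph{border rank} is the least $R$ such that $A$ is a limit of tensors of rank at most $R$. For common mode size $n$, only $dn$ numbers are prescribed, whereas a generic tensor has rank at least $n^{d-1}/d$.

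\subsection{Singular values, quantum marginals and moment polytopes}

The matrices $A^{(s)}{A^{(s)}}^H/\|A\|_F^2$ are the marginals of the quantum state $A$, so Tucker feasibility is the pure quantum marginal problem \cite{Kl,Kr}. If $A$ ranges over an irreducible complex variety that is invariant under changes of bases, their spectra fill a convex polytope, the \emph{moment polytope} of the variety \cite{Ne,Br}. For the whole space of third-order tensors, this is the \emph{Kronecker polytope}.

B\"urgisser and Ikenmeyer \cite{BI} proposed to derive lower bounds on border rank from spectra that tensors of small border rank cannot attain. Our question thus also asks how far this method can go.

\subsection{Overview of results}

We call $i=(i_1,\dots,i_d)$ a \emph{cell} and assign to it the tuple of unit vectors $\omega(i)=(e_{i_s})_{s\in J}$. These tuples span a space of dimension $1+\sum_{s\in J}(n_s-1)$. For a set $\Omega$ of cells, $e_\Omega$ denotes the tensor with entry $1$ on $\Omega$ and $0$ elsewhere.

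\begin{theorem}[Sparse realization]\label{thm:sparse}
Every feasible family $(\sigma^{(s)})_{s\in J}$ is attained by a tensor
\[
 A=(M_1\otimes\dots\otimes M_d)\,e_\Omega ,
\]
where the $M_s$ are real and invertible, $M_s=I$ for $s\notin J$, and the family $(\omega(i))_{i\in\Omega}$ is linearly independent. In particular, $|\Omega|\le1+\sum_{s\in J}(n_s-1)$.
\end{theorem}

No limit is taken, and there is no genericity assumption. The resulting rank bound is asymptotically optimal.

\begin{theorem}[Largest rank forced by singular values]\label{thm:rank}
Let $d\ge3$. Let $R(d,n)$ be the least number such that all feasible Tucker singular values for $n_1=\dots=n_d=n$ are attained over $\K$ with rank at most $R(d,n)$. Then
\[
 d\,k^{d-1}\ \le\ R(d,n)\ \le\ d(n-1)+1
\]
for every positive integer $k$ with $k+k^{d-1}\le n$. Hence $R(d,n)=(d-o(1))\,n$ for fixed $d$ and $n\to\infty$.
\end{theorem}

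The rank must therefore grow with the order. The border rank need not.

\begin{theorem}[A bound independent of the order]\label{thm:orderfree}
Let $d$ be arbitrary and $n_1,\dots,n_d\le n$. All feasible Tucker singular values are attained by complex tensors of border rank at most $10n^2$.
\end{theorem}

Theorem~\ref{thm:sparse} comes from a Carath\'eodory theorem for general moment maps (Theorem~\ref{thm:car}). It yields an extension of diagonal feasibility that covers all feasible TT singular values (Corollary~\ref{cor:tt}). It also shows that moment polytopes cannot certify that an $n\times n\times n$ tensor has border rank above $3n-2$ (Corollary~\ref{cor:barrier}).

\subsection{Other results on structured solutions}

Sparse solutions have mostly been obtained from \emph{free} supports, in which any two cells differ in at least two modes, so that all marginals are diagonal \cite{DK,Sj,Fr}. Diagonal feasibility is a construction of this type. Our supports need not be free, and the matrices $M_s$ need not be diagonal.

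B\"urgisser, Christandl and Ikenmeyer \cite{BCI} realized with rank $n$ all triples for $n\times n\times n$ tensors in which two spectra are uniform. Van den Berg et al.\ \cite{vdB1} gave further points. They report that border rank $n$ yields the whole Kronecker polytope for $n\le4$, and leave larger $n$ open. We know of no published linear bound for the whole polytope. Linear barriers are known for a different method, namely lower bounds obtained from matrix ranks \cite{EGOW,Bu}.

For two constant spectra, forest-shaped cores correspond to the tree modules of the Kronecker quiver constructed by Ringel \cite{Ri} and Weist \cite{We}. The equivalence of real and complex feasibility, which Theorem~\ref{thm:sparse} contains, also follows from \cite{OS}. Our main tool is the stratification of Kirwan \cite{Ki} and Ness \cite{Ne}. The new step is an induction through its lowest unstable stratum.

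\subsection{Organization of the article}

Section~\ref{sec:moment} collects the required facts on moment maps, and Section~\ref{sec:car} proves the Carath\'eodory theorem. Section~\ref{sec:appl} treats tensor trains and tensor rank. Section~\ref{sec:vert} examines the vertices of the Tucker polytope and proves Theorem~\ref{thm:orderfree}.

\section{Reduction to moment maps}\label{sec:moment}

Let $K$ be a compact connected Lie group with Lie algebra $\mathfrak k$ and complexification $G$. Let $V\neq0$ be a finite-dimensional unitary representation of $K$. The elements of $\mathfrak p=\mathrm i\mathfrak k$ act on $V$ as Hermitian operators. We fix a $K$-invariant inner product on $\mathfrak p$.

\begin{definition}[Moment map]
The {\normalfont moment map} $\rho:\PP V\to\mathfrak p$ is given by
\[
 \langle\rho[v],H\rangle=\langle v,Hv\rangle/\|v\|^2,\qquad H\in\mathfrak p .
\]
\end{definition}

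This map is $K$-equivariant. Fix a maximal torus with Lie algebra $\mathfrak t$, put $\mathfrak a=\mathrm i\mathfrak t$, and let $\BB$ be a basis of $V$ consisting of weight vectors. For $\Omega\subset\BB$ we write $e_\Omega=\sum_{e\in\Omega}e$.

In the \emph{tensor setting}, $K=\prod_{s\in J}U(n_s)$ and $\BB$ is the standard basis, whose weights are the $\omega(i)$. Here $\rho[A]$ is the tuple of marginals. Up to a common scaling, the singular values of $A$ specify exactly the $K$-orbit of $\rho[A]$.

\begin{lemma}[Restriction to an eigenspace]\label{lem:restrict}
Let $H\in\mathfrak a$, let $V'$ be an eigenspace of $H$, and let $K'$ be the centralizer of $H$ in $K$. Then $K'$ is compact and connected, contains the maximal torus and preserves $V'$. The space $V'$ is spanned by $\BB\cap V'$, and the moment map of $(K',V')$ is the restriction of $\rho$.
\end{lemma}
\begin{proof}
Centralizers of tori in $K$ are connected, and $H$ is diagonal in $\BB$. A point $y\in\PP V'$ is fixed by $\exp(\mathrm itH)$ for all real $t$. By equivariance, $\rho(y)$ commutes with $H$, so it lies in $\mathrm i\mathfrak k'$.
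\end{proof}

Fix a target $p\in\rho(\PP V)$. The orbit $\OO=K\cdot p$ is a flag manifold on which $G$ acts algebraically. We give it the invariant K\"ahler structure with moment map $q\mapsto-q$. The connected projective manifold $X=\PP V\times\OO$ then has the moment map $\Phi(y,q)=\rho(y)-q$. Define
\[
 \delta(x)=\inf_{g\in G}\|\Phi(gx)\|,\qquad x\in X .
\]
This function is $G$-invariant and upper semicontinuous. By compactness and equivariance,
\begin{equation}\label{eq:ss}
 \delta(y,q)=0\quad\Longrightarrow\quad p\in\rho\big(\overline{Gy}\big).
\end{equation}

We use the following known facts. The smoothness in (a) is Kirwan's stratification theorem, and the Zariski openness in (d) for irrational $p$ can be found in \cite{HM}.

\begin{theorem}[Stratification {\cite[\S\S3--7]{Ki}}, \cite{GRS,HM}]\label{thm:strat}\leavevmode
\begin{enumerate}
\item[(a)] The function $\delta$ takes finitely many values. Each level set is a locally closed complex submanifold of $X$, whose components may have different dimensions.
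\item[(b)] Each value of $\delta$ equals $\|\Phi(z)\|$ for a point $z$ that is fixed by $\exp(t\Phi(z))$ for all $t$.
\item[(c)] If $H\in\mathfrak p$, the point $x$ is fixed by all $\exp(tH)$, and $\langle\Phi(x),H\rangle\ne0$, then $\delta(x)>0$.
\item[(d)] The set $\{\delta=0\}$ is Zariski open.
\item[(e)] If $\Phi(z)=0$, the Lie algebra of the stabilizer $G_z$ is the complexification of that of $K_z$.
\item[(f)] Along the gradient flow $\dot g=-\Phi(gx)\,g$, $g(0)=1$, the norm $\|\Phi(g(t)x)\|$ tends to $\delta(x)$.
\end{enumerate}
\end{theorem}

Since $p\in\rho(\PP V)$, the set $\{\delta=0\}$ is nonempty, and by (d) it is dense.

\section{Carath\'eodory's theorem for moment maps}\label{sec:car}

Call a nonempty set $\Omega\subset\BB$ \emph{independent} if the weights of its elements form an affinely independent family. Such a set has at most $\dim\mathfrak a+1$ elements.

\begin{theorem}[Carath\'eodory theorem]\label{thm:car}
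For every $p\in\rho(\PP V)$ there are an independent set $\Omega\subset\BB$ and an element $g\in G$ with $\rho[g\,e_\Omega]=p$.
\end{theorem}

If $K$ is a torus, then $\rho(\PP V)$ is the convex hull of the weights, and $\rho(G[e_\Omega])$ is the relatively open simplex spanned by the weights of $\Omega$. In this case, the statement is the classical theorem of Carath\'eodory.

\subsection{Descent from the lowest stratum}

We first allow limits. Near a point at which $\delta$ takes its smallest positive value, the set $\{\delta>0\}$ is smooth, so it can be left in a coordinate direction. A sparse point of this kind is found by induction.

\begin{lemma}[Attainment in the closure]\label{lem:closure}
For every $p\in\rho(\PP V)$ there is an independent set $\Omega\subset\BB$ with $p\in\rho\big(\overline{G[e_\Omega]}\big)$.
\end{lemma}
\begin{proof}
We use induction on $\dim V$, for all groups $K$ at once. If $\delta$ vanishes identically, any set with one element will do by \eqref{eq:ss}. Otherwise let $c$ be the smallest positive value of $\delta$, and put
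\[
 S=\{\delta=c\},\qquad U=\{\delta\le c\}=S\cup\{\delta=0\}.
\]
The set $U$ is open, because $\delta$ is upper semicontinuous and has finitely many values. The set $S$ is a submanifold by Theorem~\ref{thm:strat}(a). It has positive codimension everywhere, because $\{\delta=0\}$ is dense.

\emph{A smaller representation.} By Theorem~\ref{thm:strat}(b), there is a point $z=([v],q)$ such that $\beta=\Phi(z)$ has norm $c$ and $\exp(t\beta)$ fixes $z$. After applying an element of $K$, we may assume $\beta\in\mathfrak a$. Let $b$ be the eigenvalue of $\beta$ on $v$, and let $V'$ be the corresponding eigenspace. Then
\begin{equation}\label{eq:beta}
 b-\langle q,\beta\rangle=\langle\Phi(z),\beta\rangle=c^2>0 .
\end{equation}
If $V'=V$, then $\langle\cdot,\beta\rangle=b$ on all of $\rho(\PP V)$. This set contains $q$, which contradicts \eqref{eq:beta}. Hence $\dim V'<\dim V$.

\emph{A sparse point of $S$.} Let $K'$ be the centralizer of $\beta$, with complexification $G'$. By Lemma~\ref{lem:restrict}, the induction hypothesis applies to $(K',V')$ and the target $\rho[v]$. It gives an independent set $\Omega'\subset\BB\cap V'$ and a point
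\[
 y\in\overline{G'[e_{\Omega'}]}\qquad\text{with}\qquad\rho(y)=\rho[v].
\]
Then $\|\Phi(y,q)\|=c$, so $(y,q)\in U$. As $U$ is open and $G$-invariant, there is $g\in G'$ with
\[
 x=([e_{\Omega'}],gq)\in U .
\]
Each point of $\PP V'\times\{q\}$ is fixed by $\exp(t\beta)$ and satisfies $\langle\Phi,\beta\rangle=c^2$. By Theorem~\ref{thm:strat}(c), $\delta$ is positive on this set, and hence on its translate $Z=\PP V'\times\{gq\}$. Thus $Z\cap U\subset S$. It follows that $x\in S$ and $T_xZ\subset T_xS$.

\emph{Leaving $S$.} The complex tangent space $T_xX$ is spanned by $T_{gq}\OO$ and the velocities at $t=0$ of the curves
\begin{equation}\label{eq:curves}
 t\mapsto([e_{\Omega'}+te],\,gq),\qquad e\in\BB .
\end{equation}
At least one of these directions lies outside the proper subspace $T_xS$. For small $t>0$, a curve through $x$ in that direction lies in $U\setminus S=\{\delta=0\}$.

If the direction belongs to $T_{gq}\OO$, we choose the curve inside $\{[e_{\Omega'}]\}\times\OO$. Then \eqref{eq:ss} proves the claim with $\Omega=\Omega'$.

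Otherwise we take the curve \eqref{eq:curves}. Here $e\notin V'$, since $T_xZ\subset T_xS$. The weight of $e$ therefore lies outside the hyperplane $\langle\cdot,\beta\rangle=b$, which contains the weights of $\Omega'$. So $\Omega=\Omega'\cup\{e\}$ is independent. Moreover, $[e_{\Omega'}+te]=\exp(\tau\beta)[e_\Omega]$ for a suitable real $\tau$, and \eqref{eq:ss} proves the claim.
\end{proof}

\subsection{Exact and real solutions}

\begin{definition}[Reduced problem]
The triple $(K,V,p)$ is {\normalfont reduced} if every $H\in\mathfrak p$ that has an eigenvector $v$ with $\rho[v]\in K\cdot p$ acts on $V$ as a scalar.
\end{definition}

\begin{lemma}[Removal of limits]\label{lem:reduced}
Let $(K,V,p)$ be reduced and $x\in X$. If $z\in\overline{Gx}$ and $\Phi(z)=0$, then $z\in Gx$.
\end{lemma}
\begin{proof}
Write $z=([v],q)$, so that $\rho[v]=q\in K\cdot p$. By assumption, the identity component of $K_z$ acts on $V$ by scalars. It therefore fixes $\PP V$ pointwise, and by equivariance also $\OO\subset\rho(\PP V)$. By Theorem~\ref{thm:strat}(e), the identity component of $G_z$ fixes all of $X$. Hence $\dim Gz\ge\dim Gx$. But every orbit in $\overline{Gx}\setminus Gx$ has smaller dimension than $Gx$.
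\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:car}]
It suffices to reach some point of $K\cdot p$. If $(K,V,p)$ is not reduced, choose $H$ and $v$ that violate the definition, and conjugate them so that $H\in\mathfrak a$. By Lemma~\ref{lem:restrict}, we may replace the triple by $(K',V',\rho[v])$, where $V'\ne V$ is the eigenspace of $H$ that contains $v$. After finitely many such steps the triple is reduced.

Lemma~\ref{lem:closure} now gives an independent set $\Omega$ and a point $y\in\overline{G[e_\Omega]}$ with $\Phi(y,p)=0$. By Theorem~\ref{thm:strat}(d), the set
\begin{equation}\label{eq:open}
 \{g\in G:\ \delta([g\,e_\Omega],p)=0\}
\end{equation}
is nonempty and Zariski open. For $g$ in this set, the orbit closure of $x=([g\,e_\Omega],p)$ contains a zero of $\Phi$. By Lemma~\ref{lem:reduced}, this zero lies in $Gx$. Its first component is the required point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
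The weights $\omega(i)$ lie in an affine hyperplane that misses the origin, so affine and linear independence coincide. A scaling of the tensor can be absorbed into one of the $M_s$. Theorem~\ref{thm:car} thus proves the claim with complex matrices.

To obtain real matrices, consider the reduced triple at the end of the preceding proof. Its group $G$ is a product of general linear groups acting on blocks of coordinates, and we may take $p$ diagonal. The subgroup $G_\R$ of real matrices is Zariski dense in $G$. We can therefore choose $g$ in \eqref{eq:open} to be real, so that $x$ is a real point of $X$.

At real points, $\Phi$ is a tuple of real matrices. The flow in Theorem~\ref{thm:strat}(f) hence stays in $G_\R$ and yields a real point $z\in\overline{G_\R x}$ with $\Phi(z)=0$. By Lemma~\ref{lem:reduced}, $z\in Gx$. Every $G_\R$-orbit in the real locus of $Gx$ has full dimension, so it is open in that locus and therefore also closed. This gives $z\in G_\R x$.
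\end{proof}

\section{Forests and tensor rank}\label{sec:appl}

\subsection{Forest feasibility in the tensor train format}

A TT core $N$ consists of matrices $N(1),\dots,N(m)$ of a common size $r\times r'$. Its \emph{graph} is the bipartite multigraph on $r+r'$ vertices with one edge for each nonzero entry of each $N(j)$. We call $N$ a \emph{forest core} if all its entries are $0$ or $1$ and its graph has no cycles, in particular no parallel edges.

The TT singular values of a tensor are those of the matricizations that separate the modes $1,\dots,s$ from the others, for $s=1,\dots,d-1$.

\begin{corollary}[Forest feasibility]\label{cor:tt}
Let $d\ge2$. Every feasible family of TT singular values, with ranks $r_1,\dots,r_{d-1}$, is attained by a tensor
\[
 A(i_1,\dots,i_d)=F_1(i_1)\,M_1\,F_2(i_2)\,M_2\cdots M_{d-1}\,F_d(i_d)
\]
with forest cores $F_s$ and invertible matrices $M_s\in\R^{r_s\times r_s}$.
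\end{corollary}
\begin{proof}
Let $\Sigma_s$ be the diagonal matrix of the positive singular values at cut $s$, and let the scalar $\Sigma_0=\Sigma_d$ be their common Euclidean norm. The standard representation \cite[Section~2]{Kr} of a tensor with these singular values provides cores $N_s$ with
\begin{equation}\label{eq:pair}
 \sum_jN_s(j)N_s(j)^H=\Sigma_{s-1}^2,\qquad\sum_jN_s(j)^HN_s(j)=\Sigma_s^2 .
\end{equation}
Apply Theorem~\ref{thm:sparse} to each core, with $J=\{1,3\}$. The weights are then incidence vectors of the edges of a bipartite graph, so independent sets are forests. After absorbing orthogonal matrices, we obtain real solutions $N_s=L_sF_sR_s$ of \eqref{eq:pair}, with forest cores $F_s$ and invertible $L_s,R_s$.

By \eqref{eq:pair}, $N_s\Sigma_s^{-1}$ is left-orthogonal and $\Sigma_{s-1}^{-1}N_s$ is right-orthogonal. The train $N_1\Sigma_1^{-1}N_2\cdots\Sigma_{d-1}^{-1}N_d$ therefore has the singular values $\Sigma_s$ at cut $s$. Put $M_s=R_s\Sigma_s^{-1}L_{s+1}$ and absorb the scalars $L_1$ and $R_d$ into $M_1$.
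\end{proof}

For example, the pair with squared singular values $(8,8,8)$ and $(3,\dots,3)\in\R^8$ is feasible for $m=3$ \cite[Section~5.2]{Kr}. Suppose that $N=LFR$ attains it, and that the graph of $F$ has a component with $a$ rows and $b$ columns. There are then idempotents $P,Q$ of ranks $a,b$ with $PN(j)=N(j)Q$ for all $j$, and hence
\[
 8a=\sum_j\tr\big(PN(j)N(j)^H\big)=\sum_j\tr\big(QN(j)^HN(j)\big)=3b .
\]
So the graph is connected, and all ten entries allowed by Theorem~\ref{thm:sparse} are needed. This pair is not diagonally feasible, since three weighted partial permutation matrices of size $3\times8$ have at most nine nonzero entries.

\subsection{The rank that singular values can force}

The lower bound in Theorem~\ref{thm:rank} combines the equality case of a singular value inequality with the classical substitution method, in the form used in \cite{AFT}.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
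The upper bound follows from Theorem~\ref{thm:sparse}. For the lower bound, put $m=k^{d-1}$. After padding with zeros, we may assume $n=k+m$.

\emph{The singular values.} Index each mode by the disjoint union of $[k]$ and $[k]^{d-1}$. Put $w_1=\dots=w_{d-1}=1$ and $w_d=dk^{d-2}$. For each $s$ and each $j\in[k]^{d-1}$, place $\sqrt{w_s}$ in the cell that has index $j$ in mode $s$ and the components of $j$ in the other modes.

Any two of these cells differ in at least two modes, so all marginals are diagonal. The squared singular values in mode $s$ are
\[
 k^{d-2}\sum_{s'\ne s}w_{s'}\quad(k\text{ times}),\qquad\qquad w_s\quad(m\text{ times}).
\]
The first value is the larger one for $s<d$, and the second is the larger one for $s=d$. Let $A$ be any complex tensor with these singular values.

\emph{The block structure of $A$.} For $s<d$, let $E_s\subset\C^n$ be spanned by the $k$ leading left singular vectors of $A^{(s)}$. The projection of $A$ to $E_1\otimes\dots\otimes E_{d-1}\otimes\C^n$ has rank at most $m$ in mode $d$. There is thus a $k$-dimensional space $E_d$ such that $A$ is orthogonal to $E=E_1\otimes\dots\otimes E_d$.

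Let $Q_s$ be the orthogonal projection onto $E_s^\perp$, acting in mode $s$. Decompose $A=\sum_{I\subset[d]}A_I$, where $A_I$ lies in $E_s^\perp$ in the modes $s\in I$ and in $E_s$ in the others. As $A_\emptyset=0$, Ky Fan's maximum principle in mode $d$ gives
\[
 \|A\|_F^2\le\sum_I|I|\,\|A_I\|_F^2=\sum_s\|Q_sA\|_F^2\le m\sum_sw_s=\|A\|_F^2 .
\]
Hence $A=A_{\{1\}}+\dots+A_{\{d\}}$. Since $A^{(s)}$ has full row rank, $A_{\{s\}}=Q_sA$ has rank $m$ in mode $s$.

\emph{Substitution.} Consider a decomposition of $C+A_{\{s\}}+\dots+A_{\{d\}}$ into elementary tensors, where $C\in E$. Applying $Q_s$ shows that the mode-$s$ factors of some $m$ terms span a complement of $E_s$. Project mode $s$ onto $E_s$ along this complement. This removes those $m$ terms and leaves a tensor $C'+A_{\{s+1\}}+\dots+A_{\{d\}}$ with $C'\in E$. Doing so for $s=1,\dots,d$ shows that every decomposition of $A$ has at least $dm$ terms.
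\end{proof}

\begin{corollary}[Limit of the moment polytope method]\label{cor:barrier}
The moment polytope of the unit tensor $\sum_{j=1}^{3n-2}e_j\otimes e_j\otimes e_j$ contains the Kronecker polytope of format $n\times n\times n$, padded with zeros. Hence no comparison of moment polytopes can show that an $n\times n\times n$ tensor has border rank above $3n-2$.
\end{corollary}
\begin{proof}
The moment polytope of a tensor is that of its orbit closure. For this unit tensor, the orbit closure contains all tensors of rank at most $3n-2$.
\end{proof}

Theorem~\ref{thm:car} applies equally to antisymmetric tensors.

\begin{corollary}[Fermions]
For every pure state in $\Lambda^k\C^n$ there is a sum of at most $n$ Slater determinants, not necessarily orthogonal, with the same one-particle marginal.
\end{corollary}
\begin{proof}
Take $K=U(n)$ and the basis of coordinate Slater determinants. The weights lie in an affine space of dimension $n-1$, and $G$ maps Slater determinants to multiples of Slater determinants.
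\end{proof}

\section{Vertices for tensors of high order}\label{sec:vert}

In this section $J=[d]$. Let $\Delta$ be the polytope of squared Tucker singular values of tensors of norm one. We show that each vertex of $\Delta$ is either uniform or involves few modes.

\subsection{Tight inequalities}

Let $L$ be a product of general linear groups acting on blocks of coordinates, and let $W$ be an $L$-invariant space of tensors spanned by cells. Let $B_L$ consist of the lower triangular elements of $L$. We call a set $Q$ of cells of $W$ \emph{attainable} for $(L,W)$ if $B_L\cdot\C^Q$ is dense in $W$. Franz's description of moment polytopes, applied to a generic element of $W$, reads as follows.

\begin{theorem}[Description by supports \cite{Fr}, see also \cite{vdB2}]\label{thm:franz}
A tuple $p$ that is weakly decreasing on each block lies in the moment polytope of $(L,W)$ if and only if $p\in\conv\omega(Q)$ for all attainable $Q$.
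\end{theorem}

Unless a pair $(L,W)$ is named, attainability refers to the full group and the full tensor space. For a tuple $h=(h^{(s)})_s$ of real vectors, put $h(i)=\langle h,\omega(i)\rangle=\sum_sh^{(s)}_{i_s}$. We say that $h$ is \emph{tight} at $p$ if the set of cells $\{h\ge0\}$ is attainable and $\langle h,p\rangle=0$. For instance, $h=0$ is tight. The next lemma is a form of the usual reduction to a face, cf.\ \cite{Re,VW}.

\begin{lemma}[Feasible perturbations]\label{lem:pert}
Let $p\in\Delta$, and choose a tight $h$ whose zero set $Z=\{i:h(i)=0\}$ is minimal. Then $p\in\conv\omega(Z)$, and every weakly decreasing $p'\in\aff\omega(Z)$ sufficiently close to $p$ lies in $\Delta$.
\end{lemma}
\begin{proof}
Let $L$ be the centralizer of the tuple of diagonal matrices given by $h$. Let $Q\subset Z$ be attainable for $(L,\C^Z)$. Since $B_L$ preserves $\C^{\{h>0\}}$, the set $Q\cup\{h>0\}$ is attainable. Theorem~\ref{thm:franz} and $\langle h,p\rangle=0$ give $p\in\conv\omega(Q)$. This applies in particular to $Q=Z$.

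Suppose that $p$ is not interior to $\conv\omega(Q)$ relative to $\aff\omega(Z)$. Then there is $h'$ with $\langle h',p\rangle=0$ that is nonnegative on $Q$ and not identically zero on $Z$. For small $\varepsilon>0$, the tuple $h+\varepsilon h'$ is tight and has a smaller zero set, a contradiction.

There are finitely many $Q$, so Theorem~\ref{thm:franz} places $p'$ in the moment polytope of $(L,\C^Z)$. By Lemma~\ref{lem:restrict}, $p'\in\Delta$.
\end{proof}

\subsection{Few modes or uniform spectra}

\begin{theorem}[Vertex dichotomy]\label{thm:vertex}
Let $2\le n_s\le n$ for all $s$, and let $p$ be a vertex of $\Delta$ with only positive entries. Then all $p^{(s)}$ are uniform, or $d\le10n-2$.
\end{theorem}
\begin{proof}
Take $h$ and $Z$ from Lemma~\ref{lem:pert}. Let $\mathcal W$ be the space of tuples $u$ with $u^{(s)}_j=u^{(s)}_{j'}$ whenever $p^{(s)}_j=p^{(s)}_{j'}$. Small perturbations of $p$ within $\mathcal W$ remain weakly decreasing. As $p$ is a vertex, the lemma gives
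\begin{equation}\label{eq:rigid}
 \mathcal W\cap\spn\omega(Z)=\R p .
\end{equation}
In each mode choose a \emph{ground index} $g_s$ that minimizes $h^{(s)}$. Put $\bar h^{(s)}_j=h^{(s)}_j-h^{(s)}_{g_s}\ge0$ and $\theta=-\sum_sh^{(s)}_{g_s}$. Then
\begin{equation}\label{eq:mean}
 h(i)=\bar h(i)-\theta,\qquad\sum_s\langle\bar h^{(s)},p^{(s)}\rangle=\theta .
\end{equation}
If $\theta=0$, positivity of $p$ gives $\bar h=0$, so $Z$ contains all cells. The uniform tuple then lies in the left side of \eqref{eq:rigid}, and $p$ is uniform.

Now let $\theta>0$. Call an index $(s,j)$ with $j\ne g_s$ \emph{light} if $\bar h^{(s)}_j<\theta/2$, and \emph{heavy} otherwise. Let $\ell$ be the number of light indices.

Call a mode \emph{exceptional} if $p^{(s)}_{g_s}\le1/2$. This includes all modes with $g_s\ne1$ and all modes with uniform $p^{(s)}$. An exceptional mode without a light index contributes at least $\theta/4$ to the sum in \eqref{eq:mean}. So there are at most $\ell+4$ exceptional modes.

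\emph{There are few light indices.} Let $N$ be the set of cells that consist of two light indices and otherwise ground indices. Then $h<0$ on $N$, and $|N|\ge\ell(\ell-n+1)/2$.

By attainability, a generic tensor can be made to vanish on $N$ by lower triangular matrices with unit diagonal. For fixed matrices, this vanishing imposes $|N|$ independent linear conditions on the tensor. These conditions depend only on the rows that belong to light or ground indices. A first row has no free parameter, and any other row has at most $n-1$. Counting dimensions gives
\[
 \ell(\ell-n+1)/2\le(n-1)(2\ell+4),
\]
that is, $\ell\,(\ell-5(n-1))\le8(n-1)$. Hence $\ell\le5n-4$.

\emph{There are few modes.} Let $\mathcal H$ be the space of all $h'$ that vanish on $Z$. At most $\ell+4$ modes are uniform, so $\dim\mathcal W\ge2d-\ell-4$. By \eqref{eq:rigid},
\begin{equation}\label{eq:lower}
 \dim\mathcal H\ge\dim\mathcal W-1\ge2d-\ell-5 .
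\end{equation}
Consider $h'\in\mathcal H$ that is zero on the $d$ ground indices and the $\ell$ light indices. Each heavy index occurs in a cell of $Z$, since $p\in\conv\omega(Z)$ is positive. If it is the only heavy index of that cell, then $h'$ is zero on it. Otherwise the cell has exactly two heavy indices, and both have $\bar h=\theta/2$.

So $h'$ is supported on the indices with $\bar h=\theta/2$, and it is zero unless these occur in at least two modes. Any two of them in different modes, completed by ground indices, form a cell of $Z$. Thus $h'$ takes opposite values on them. These pairs form a connected graph, so $h'$ is determined by a single value.

It follows that $\dim\mathcal H\le d+\ell+1$. With \eqref{eq:lower}, we obtain $d\le2\ell+6\le10n-2$.
\end{proof}

\begin{lemma}[Uniform spectra]\label{lem:uniform}
If $2\le n_s\le n$ for all $s$ and $d\ge4n-2$, then the uniform tuple is attained by a complex tensor of rank at most $2n$.
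\end{lemma}
\begin{proof}
For a mode of size $k$ and $t\in[n]$, consider the unit vectors
\[
 u_t=k^{-1/2}\big(e^{2\pi\mathrm ijt/n}\big)_{j\in[k]},\qquad
 v_t=k^{-1/2}\big(e^{2\pi\mathrm ij(t/n+1/k)}\big)_{j\in[k]} .
\]
They satisfy $u_t\perp v_t$ and $\sum_tu_tu_t^H=\sum_tv_tv_t^H=(n/k)I$.

Split the complete graph on $[2n]$ into $2n-1$ perfect matchings. Assign a matching to every mode, using each at least twice. In mode $s$, label the above vectors as $a_{1,s},\dots,a_{2n,s}$ so that matched vectors are orthogonal, and put $A=\sum_{t=1}^{2n}a_{t,1}\otimes\dots\otimes a_{t,d}$.

Any two terms are orthogonal in at least two modes. All cross terms in the marginals therefore vanish, and $A^{(s)}{A^{(s)}}^H=(2n/n_s)I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orderfree}]
The tensors of border rank at most $10n^2$ form an irreducible variety that is invariant under changes of bases. Its moment polytope is convex \cite{Ne,Br}, so it suffices to attain each vertex $p$ of $\Delta$.

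Delete the zero entries of $p$, and then all modes of size one. If no mode remains, rank one suffices. Otherwise we obtain a vertex for a smaller format with $d'$ modes, to which Theorem~\ref{thm:vertex} applies.

If $d'\le10n-2$, then Theorem~\ref{thm:sparse} attains this vertex with rank at most $1+(10n-2)(n-1)\le10n^2$. If $d'>10n-2$, the vertex is uniform and Lemma~\ref{lem:uniform} applies.
\end{proof}

Matrix rank cannot increase in a limit. The tensors in Theorem~\ref{thm:orderfree} thus have rank at most $10n^2$ in every matricization at once. In particular, their ranks in every tree format obey this bound.

\section{Conclusions and outlook}

Feasible Tucker and TT singular values can always be realized from $0/1$ patterns with no more entries than there are prescribed values, together with changes of bases. For fixed order $d\ge3$, the largest rank that Tucker singular values can force is asymptotically $dn$. The largest complex border rank they can force, over all orders, lies between $n$ and $10n^2$. Whether it is linear in $n$ remains open.

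Our proof does not provide an efficient algorithm, since it requires the lowest unstable stratum. In the TT format, feasibility is decided by Kr\"amer's linear program for hives. It would be useful to read off a suitable forest directly from such a hive.

\end{document}
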